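\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Xb}{\bar X}
\newcommand{\one}{\mathbf{1}}

\title{A SHORT PROOF OF THE KERNEL FORMULA IN\\ LINEAR QUADRATIC MEAN FIELD CONTROL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
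\maketitle

\begin{abstract}
Aubin-Frankowski and Bensoussan proved that the trajectories of a linear-quadratic mean-field control problem, normed by their cost, form a reproducing kernel Hilbert space, and expressed its kernel through a Riccati equation. We give a shorter proof under the same assumptions: bounded coefficients, nonnegative state costs, and coercive weights on the control and on the initial state. Subtracting the Riccati feedback from the control is an isometry onto a product of initial states and square-integrable controls. In these coordinates the reproducing property is the variation of constants formula, so no adjoint equation is needed. The same coordinates give their stochastic kernel, for deterministic coefficients and additive noise, without martingale representation and hence for any filtration.
\end{abstract}

\section{INTRODUCTION}

\paragraph{Context.} Consider a population of agents, labelled by $x\in\R^n$ and distributed according to a probability measure $m$, whose states obey
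\begin{equation}\label{eq:mf}
\frac{d}{ds}X_x(s)=F(s)X_x(s)+\bar F(s)\Xb(s)+G(s)V_x(s),\qquad \Xb(s)=\int_{\R^n}X_x(s)\,dm(x).
\end{equation}
In linear-quadratic (LQ) mean-field control (MFC), the control $V$ is chosen to minimize a cost which is quadratic in $X$, $\Xb$ and $V$. Once a term in $X(0)$ is added, this cost is a squared norm on trajectories. The main theorem of \citet[Theorem~2]{AB23} says that the resulting space is a reproducing kernel Hilbert space (RKHS), and gives its kernel in closed form. One can then optimize directly over trajectories, including when the terminal cost is not quadratic. The subject of this article is the proof of that theorem.

\paragraph{Related work.} The kernel description of LQ control was developed in finite dimension by \citet{A21,A21b}. \citet{AB22} obtained the Riccati formula for the kernel in the setting of linear partial differential equations, and \citet{AB23} adapted that proof to the mean-field case. The mean-field proof verifies the formula by introducing four auxiliary adjoint functions, deriving a forward-backward system, and integrating by parts. Its stochastic counterpart \citep[Theorem~5]{AB23} is proved separately, through martingale representation and a backward stochastic differential equation. Two later conference papers treat additive noise \citep{AB24} and controlled volatility \citep{AB25}. We know these two only from their abstracts, and our comparison of proofs is with \citet{AB23}.

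Both of our ingredients are classical. The first is the computation of the kernel when there is \emph{no running or terminal cost on the state}. A trajectory is then identified with its initial value and its control, and the kernel is read from the variation of constants formula. This idea belongs to spline theory \citep{KW71,SW79}. For control systems the computation is in \citet{A21}, and a concise time-invariant version is in \citet[Section~II-B]{Y26}; the last step of our proof is this computation. The second ingredient is completion of the square with a Riccati equation, see e.g.\ \citet{B70}. \citet[Section~2]{AB23} use it themselves to find the optimal control, but not to find the kernel.

\paragraph{Contributions.} We observe that the second ingredient reduces the general theorem to the first. Completion of the square does more than locate a minimizer, since it rewrites the norm of every trajectory:
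\begin{center}
\emph{After the Riccati feedback, the norm involves only the initial state and the control.}
\end{center}
The proof therefore takes a single differentiation, and it establishes completeness of the space together with the reproducing property. The stochastic kernel follows by restricting to adapted controls. The kernel formulas are those of \citet{AB23}; our contribution is the argument. We do not treat unbounded operators or controlled diffusions.

Section~\ref{sec:space} defines the space of trajectories. Section~\ref{sec:kernel} states and proves the theorem, and Section~\ref{sec:sto} deals with the stochastic case. For completeness, the Appendix recalls why the Riccati equation has a solution.

\section{THE SPACE OF CONTROLLED TRAJECTORIES}\label{sec:space}

\subsection{PRELIMINARIES}\label{sec:prelim}

Let $H$ and $U$ be real Hilbert spaces and let $0<T<\infty$. Measurability and integrals are understood in the sense of Bochner. We are given $\cJ_0,\cJ_T\in\cL(H,H)$ and
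\[
\cF,\cM\in L^\infty(0,T;\cL(H,H)),\qquad G\in L^\infty(0,T;\cL(U,H)),\qquad N,N^{-1}\in L^\infty(0,T;\cL(U,U)).
\]
We assume that $\cM(s)$, $N(s)$, $\cJ_0$ and $\cJ_T$ are symmetric positive semidefinite, and that $\cJ_0$ is invertible. Thus $\cJ_0$ and $N(s)$ are coercive, i.e.\ bounded below by a positive multiple of the identity, uniformly in $s$. Differential equations hold almost everywhere, and we often omit the time variable.

\begin{remark}[The mean-field case]
For \eqref{eq:mf}, one takes $H=L^2_m(\R^n;\R^n)$ and $U=L^2_m(\R^n;\R^d)$. Then $G(s)$ and $N(s)$ are matrices acting pointwise in $x$, while $\cF(s)$ and $\cM(s)$ have the form
\begin{equation}\label{eq:form}
X\longmapsto (AX_x+B\Xb)_{x\in\R^n},\qquad A,B\in\R^{n\times n},
\end{equation}
with matrices bounded and measurable in $s$. The hypotheses of \citet[Theorem~2]{AB23} are thus a special case of those above.
\end{remark}

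\subsection{THE NORM DEFINED BY THE COST}

Let $\cH$ be the space of absolutely continuous functions $X:[0,T]\to H$ such that
\begin{equation}\label{eq:state}
\frac{dX}{ds}=\cF X+GV\qquad\text{for some }V\in L^2(0,T;U).
\end{equation}
Since $G$ need not be injective, $V$ need not be unique. Give $L^2(0,T;U)$ the equivalent inner product $(V,W)_N:=\int_0^T(NV,W)_U\,ds$, and let $\cV$ be the orthogonal complement, for this product, of the closed subspace $\{W\,|\,GW=0\text{ a.e.}\}$. The controls of a given $X\in\cH$ form a coset of that subspace. Exactly one of them lies in $\cV$, namely the one of least norm, and it is called the \textbf{representative control} of $X$. As $(N^{-1}G^*Q,W)_N=\int_0^T(Q,GW)_H\,ds$, we have
\begin{equation}\label{eq:range}
N^{-1}G^*Q\in\cV\qquad\text{for all }Q\in L^2(0,T;H).
\end{equation}
With $V$ the representative control of $X$, we set
\begin{equation}\label{eq:norm}
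\|X\|_\cH^2:=(\cJ_0X(0),X(0))_H+(\cJ_TX(T),X(T))_H+\int_0^T(\cM X,X)_H\,ds+(V,V)_N.
\end{equation}

\begin{remark}[Pointwise definition]
\citet{AB23} select the control by minimizing $(N(s)V(s),V(s))_U$ at each time. This gives the same control. Indeed, for matrices $G$ and $N$, the pointwise minimizer is obtained from any control $V$ of $X$ as
\begin{equation}\label{eq:proj}
N^{-1}G^*(GN^{-1}G^*)^{+}GV,
\end{equation}
where $^+$ is the pseudoinverse. It is measurable in $s$, so it also minimizes the integral.
\end{remark}

\section{THE KERNEL OF THE TRAJECTORY SPACE}\label{sec:kernel}

A Hilbert space $\cH$ of functions from $[0,T]$ to $H$ is a RKHS with kernel $K(s,t)\in\cL(H,H)$ if, for all $t\in[0,T]$ and $Z\in H$,
\begin{equation}\label{eq:rk}
K(\cdot,t)Z\in\cH\qquad\text{and}\qquad (X,K(\cdot,t)Z)_\cH=(X(t),Z)_H\quad\text{for all }X\in\cH.
\end{equation}
Let $\cP(s)\in\cL(H,H)$ be the symmetric solution on $[0,T]$ of the Riccati equation
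\begin{equation}\label{eq:riccati}
\frac{d\cP}{ds}+\cP\cF+\cF^*\cP-\cP GN^{-1}G^*\cP+\cM=0,\qquad \cP(T)=\cJ_T.
\end{equation}
Write $\cA:=\cF-GN^{-1}G^*\cP$ for the closed-loop operator, and define its evolution operator $\Phi$ by $\partial_s\Phi(s,t)=\cA(s)\Phi(s,t)$ and $\Phi(t,t)=\mathrm{Id}_H$.

\begin{thm}[{\citealp[Theorem~2]{AB23}}]\label{thm:main}
Under the assumptions of Section~\ref{sec:prelim}, the operator $R:=\cJ_0+\cP(0)$ is invertible, and $\cH$, with the norm \eqref{eq:norm}, is a RKHS with kernel
\begin{equation}\label{eq:K}
K(s,t)=\Phi(s,0)R^{-1}\Phi^*(t,0)+\int_0^{\min(s,t)}\Phi(s,\tau)G(\tau)N^{-1}(\tau)G^*(\tau)\Phi^*(t,\tau)\,d\tau.
\end{equation}
\end{thm}

\begin{proof}
\emph{Coordinates.} The substitution
\begin{equation}\label{eq:u}
u=V+N^{-1}G^*\cP X
\end{equation}
turns \eqref{eq:state} into $dX/ds=\cA X+Gu$, that is,
\begin{equation}\label{eq:voc}
X(s)=\Phi(s,0)a+\int_0^s\Phi(s,\tau)G(\tau)u(\tau)\,d\tau,\qquad a=X(0).
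\end{equation}
Conversely, any $(a,u)\in H\times L^2(0,T;U)$ defines $X$ by \eqref{eq:voc} and then $V$ by \eqref{eq:u}, and these satisfy \eqref{eq:state}. By \eqref{eq:range}, $V\in\cV$ if and only if $u\in\cV$. Taking for $V$ the representative control, we thus get a linear bijection $X\mapsto(a,u)$ from $\cH$ onto $H\times\cV$. We call $(a,u)$ the coordinates of $X$.

\medskip\noindent\emph{The norm.} By \eqref{eq:state} and \eqref{eq:riccati},
\begin{align}
\frac{d}{ds}(\cP X,X)_H&=(N^{-1}G^*\cP X,G^*\cP X)_U+2(V,G^*\cP X)_U-(\cM X,X)_H\nonumber\\
&=(Nu,u)_U-(NV,V)_U-(\cM X,X)_H.\label{eq:square}
\end{align}
Integrating over $[0,T]$ and using $\cP(T)=\cJ_T$, we find
\begin{equation}\label{eq:iso}
\|X\|_\cH^2=(Ra,a)_H+(u,u)_N.
\end{equation}
For $u=0$ this gives $(Ra,a)_H=\|X\|_\cH^2\ge(\cJ_0a,a)_H$, so $R$ is coercive, hence invertible. The right side of \eqref{eq:iso} therefore makes $H\times\cV$ a Hilbert space, to which $\cH$ is isometric.

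\medskip\noindent\emph{The kernel.} Formula \eqref{eq:K} says that $K(\cdot,t)Z$ is the function \eqref{eq:voc} associated with
\[
a_Z=R^{-1}\Phi^*(t,0)Z,\qquad u_Z(\tau)=N^{-1}(\tau)G^*(\tau)\Phi^*(t,\tau)Z\,\one_{\tau<t},
\]
and $u_Z\in\cV$ by \eqref{eq:range}. So $K(\cdot,t)Z$ lies in $\cH$ and has coordinates $(a_Z,u_Z)$. For $X\in\cH$ with coordinates $(a,u)$, the isometry gives
\[
(X,K(\cdot,t)Z)_\cH=(Ra,a_Z)_H+(u,u_Z)_N=\Big(\Phi(t,0)a+\int_0^t\Phi(t,\tau)G(\tau)u(\tau)\,d\tau,\,Z\Big)_H,
\]
which is $(X(t),Z)_H$ by \eqref{eq:voc}.
\end{proof}

When the initial state is prescribed, one works with the trajectories which start from zero.

\begin{prop}[{\citealp[Proposition~3]{AB23}}]
Under the same assumptions, the subspace $\{X\in\cH\,|\,X(0)=0\}$ is a RKHS whose kernel $K^1$ is the integral term of \eqref{eq:K}.
\end{prop}

\begin{proof}
In coordinates, this subspace is $\{0\}\times\cV$, which is closed, and $K^1(\cdot,t)Z$ is $(0,u_Z)$. For $a=0$, the last display reads $(u,u_Z)_N=(X(t),Z)_H$.
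\end{proof}

\begin{remark}[Indefinite costs]
The signs of $\cM$, $\cJ_0$ and $\cJ_T$ serve only to ensure that $\cP$ exists and that $R$ is coercive. If these three are merely symmetric, the proof of Theorem~\ref{thm:main} applies provided that \eqref{eq:riccati} has a symmetric solution on $[0,T]$ and that $\cJ_0+\cP(0)$ is coercive.
\end{remark}

\section{STOCHASTIC EXTENSION}\label{sec:sto}

With additive noise, the state is the sum of an uncontrolled process, which carries the noise, and of a solution of \eqref{eq:state} which starts from zero and has an adapted control \citep[Section~5]{AB23}. We now find the kernel of the space of such solutions.

\subsection{DEFINITIONS}\label{sec:stodef}

Let $\Omega$ be a probability space with an arbitrary filtration $(\cW^s)_{s\in[0,T]}$. In \citet{AB23} it is generated by the initial condition and an independent Wiener process. Take
\[
H=L^2(\Omega;L^2_m(\R^n;\R^n)),\qquad U=L^2(\Omega;L^2_m(\R^n;\R^d)),\qquad \Xb=\bE\int_{\R^n}X_x\,dm(x).
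\]
We keep the assumptions of Section~\ref{sec:prelim}, with $\cJ_0=\mathrm{Id}_H$, whose value plays no role here. As in \citet{AB23}, the coefficients are deterministic: $G(s)$ and $N(s)$ are matrices, and $\cF(s)$, $\cM(s)$ and $\cJ_T$ have the form \eqref{eq:form}.

An element $V$ of $L^2(0,T;U)$ or $L^2(0,T;H)$ is \emph{adapted} if $V(s)$ is $\cW^s$-measurable for a.e.\ $s$. Adapted elements form a closed subspace, because a sequence converging in $L^2$ has a subsequence converging for a.e.\ $s$. Set
\[
\cH_1:=\{X\in\cH\,|\,X(0)=0,\ X\text{ is adapted and satisfies \eqref{eq:state} with an adapted }V\}.
\]
By \eqref{eq:proj}, the representative control of $X\in\cH_1$ is adapted. It is thus also the adapted control of least norm, and the norm used on $\cH_1$ by \citet{AB23} is the restriction of \eqref{eq:norm}.

\subsection{THE KERNEL OF THE ADAPTED TRAJECTORIES}

\begin{thm}[{\citealp[Theorem~5]{AB23}}, here for any filtration]\label{thm:sto}
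Under the assumptions of Section~\ref{sec:stodef}, $\cH_1$ is a RKHS whose kernel is given, for $Z\in H$, by
\begin{equation}\label{eq:K1}
K_1(s,t)Z=\int_0^{\min(s,t)}\Phi(s,\tau)G(\tau)N^{-1}(\tau)G^*(\tau)\Phi^*(t,\tau)\,\bE[Z|\cW^\tau]\,d\tau.
\end{equation}
\end{thm}

\begin{proof}
The operators \eqref{eq:form} form a finite-dimensional algebra, stable under adjoints, which contains $\mathrm{Id}_H$, $\cF$, $\cM$, $\cJ_T$ and $GN^{-1}G^*$. The equations for $\cP$ and $\Phi$ are differential equations in this algebra, so by uniqueness $\cP$, $\Phi$ and $\Phi^*$ take their values in it. Like $G$, $G^*$ and $N^{-1}$, they therefore preserve $\cW^\tau$-measurability for every $\tau$. By \eqref{eq:u} and \eqref{eq:voc}, it follows that $X\in\cH_1$ if and only if its coordinates are $(0,u)$ with $u$ adapted. In particular $\cH_1$ is closed in $\cH$.

Put $Z_\tau:=\bE[Z|\cW^\tau]$. Then $|Z_\tau|_H\le|Z|_H$, and $|Z_\tau-Z_\sigma|_H^2=|Z_\tau|_H^2-|Z_\sigma|_H^2$ for $\sigma<\tau$. So $\tau\mapsto Z_\tau$ is bounded and continuous outside a countable set, and \eqref{eq:K1} defines a bounded operator. By \eqref{eq:range} and \eqref{eq:voc}, $K_1(\cdot,t)Z$ has coordinates $0$ and
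\[
\tau\longmapsto N^{-1}(\tau)G^*(\tau)\Phi^*(t,\tau)Z_\tau\,\one_{\tau<t}.
\]
This control is adapted, so $K_1(\cdot,t)Z\in\cH_1$. For $X\in\cH_1$ with coordinates $(0,u)$, \eqref{eq:iso} gives
\[
(X,K_1(\cdot,t)Z)_\cH=\int_0^t(\Phi(t,\tau)G(\tau)u(\tau),Z_\tau)_H\,d\tau.
\]
Since $\Phi(t,\tau)G(\tau)u(\tau)$ is $\cW^\tau$-measurable, we may replace $Z_\tau$ by $Z$. The integral is then $(X(t),Z)_H$ by \eqref{eq:voc}.
\end{proof}

\subsection*{APPENDIX: SOLVABILITY OF THE RICCATI EQUATION}

The statement of Theorem~\ref{thm:main} presupposes the classical fact that \eqref{eq:riccati} has a unique solution on $[0,T]$, which \citet{AB23} use without proof. Here is the standard argument, under the assumptions of Section~\ref{sec:prelim}.

Equation \eqref{eq:riccati} is a differential equation in the Banach space of bounded symmetric operators on $H$. Its vector field is measurable in time, and is bounded and Lipschitz on bounded sets, uniformly in time. Picard iteration gives a unique local solution backward from $T$, which extends to $[0,T]$ if it stays bounded. Suppose that it exists on $[t,T]$. The computation \eqref{eq:square} is valid on that interval, and for a solution of \eqref{eq:state} with $X(t)=a$ it yields
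\[
(\cP(t)a,a)_H+\int_t^T(Nu,u)_U\,ds=(\cJ_TX(T),X(T))_H+\int_t^T\big[(\cM X,X)_H+(NV,V)_U\big]\,ds.
\]
Choose first $u=0$, and then $V=0$, for which $|X(s)|_H\le e^{T\|\cF\|_\infty}|a|_H$. This gives
\[
0\le(\cP(t)a,a)_H\le\big(\|\cJ_T\|+T\|\cM\|_\infty\big)\,e^{2T\|\cF\|_\infty}\,|a|_H^2.
\]
As $\cP(t)$ is symmetric, its norm is bounded independently of $t$, so the solution exists on all of $[0,T]$.

\end{document}
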